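# Recovering games from linearly many perturbed equilibrium observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziani, Chandrasekaran, and Ligett showed that an $m_1\times m_2$ game can be recovered from $m_1m_2$ linearly independent correlated equilibria of perturbed games, observed together with their expected payoffs. We reduce this number to $m_1+m_2$. For almost every game that can be recovered at all, $m_1+m_2$ suitable observations give an error linear in the size of the perturbations. For all $m_1,m_2\ge3$, this count is exactly optimal on an open set of games. We also give a sharp error bound for arbitrary observations, characterize the recoverable games, and treat any number of players.

## 1 Introduction

This paper asks how many equilibria an observer must see in order to learn the payoffs of a game. We work in the *partial payoff information* setting of Ziani, Chandrasekaran, and Ligett [16]. Each observation consists of a correlated equilibrium of a perturbed version of an unknown game, along with each player's expected payoff.

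The recovery guarantees of [16, Lemmas 2 and 3] require $m_1m_2$ linearly independent equilibria. If these form the rows of a matrix $E$, and no payoff is perturbed by more than $\delta$, the error is at most $2\|E^{-1}\|_\infty\delta$. The count looks unavoidable: a player has $m_1m_2$ unknown payoffs, and an observation supplies one equation in them. However, an observation also supplies incentive inequalities. We show that these can replace all but linearly many of the equations.

### 1.1 Summary of results

We first bound the error for any number of observations, with no rank assumption (Section 3, Theorem 1). Our constant never exceeds $\|E^{-1}\|$, and on every unperturbed instance the bound is tight to a factor of $2$ for small $\delta$. We also show that a game can be identified exactly when its correlated equilibrium polytope has full dimension.

Our main result (Section 4, Theorem 2) is that **$m_1+m_2$ observations suffice** for every identifiable game that has no duplicate actions and at least one regular Nash equilibrium. These two conditions hold for almost all games. The resulting error is $O(\delta)$.

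Theorem 3 gives matching lower bounds. Every such game needs more than $\max(m_1,m_2)$ observations, and an open set of games needs exactly $m_1+m_2$. Without regularity, quadratically many can be necessary.

In Section 5, we show that $3(m_1+m_2)+3$ observations achieve an error constant polynomial in the size and margins of the game. For $n$ players with $m$ actions each, we place the required number between $m^{n-1}+1$ and $m^{n-1}+nm$, whereas linear independence requires $m^n$.

Our upper bounds concern the existence of informative observations, and do not hold under every equilibrium selection rule. This is unavoidable: if no incentive constraint ever binds, Theorem 1 shows that $m_1m_2$ observations are necessary. The observer need not know how the equilibria were selected. The bounds cover every consistent game, so the convex programs of [16] can be run unchanged.

### 1.2 Related work

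The closest work is [16], whose model we use. Kuleshov and Schrijvers [9] compute succinct games consistent with observed equilibria. Barbara et al. [2] obtain minimax rates for estimating the set of payoffs compatible with one Nash equilibrium from sampled actions. Whitmeyer [15] identifies decision problems from finitely many comparisons of experiments. Alanqary et al. [1] learn utilities up to strategic equivalence from better responses to recommendations, which need not be equilibria. We know of no earlier subquadratic bound covering generic identifiable games in the model of [16].

The quantity we study is a teaching dimension in the sense of Goldman and Kearns [6]. Brown and Niekum [3] study its analogue in inverse reinforcement learning.

On the geometric side, Myerson [11] and Viossat [14] study games with strict correlated equilibria or full-dimensional equilibrium polytopes, and the proof of our Lemma 1 is in the spirit of Myerson's dual reduction. Draisma, Hoyer, and Portakal [5] study the dimension of the polytope in generic games. They mix correlated equilibria with Nash equilibria of subgames to make constraints slack, whereas we use a Nash equilibrium to make constraints bind. Rudov, Sandomirskiy, and Yariv [13] study the face containing a regular Nash equilibrium.

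Several of our tools are borrowed. Our error constant is of the type introduced by Hoffman [8]. Shortest-path potentials are standard for incentive constraints [12]. The use of a positive combination in the span of the measurements to control sign-constrained unknowns appears in nonnegative sparse recovery [4]. Appendix C uses an isolation argument in the style of [10].

## 2 Model and setting

### 2.1 Players' behavior

Player $p\in[n]$ has a set $\mathcal A_p$ of $m_p\ge2$ actions. Let $N=\prod_p m_p$ and $X=\mathbb R^N$, with coordinates indexed by action profiles. A game $G$ specifies a payoff vector $G_p\in X$ for each player.

For $H\in X$ and an action $i$ of player $p$, the *slice* $H[i]$ is the restriction of $H$ to the profiles in which $p$ plays $i$. With two players, slices are rows or columns. For distinct $i,i'\in\mathcal A_p$, put
$$s_{ii'}(H,e)=\langle e[i],\,H[i]-H[i']\rangle,\qquad s_{ii'}(e)=s_{ii'}(G_p,e).$$

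**Definition 1.** A distribution $e\in X$ is a *correlated equilibrium* (CE) of $G$ if all the *slacks* $s_{ii'}(e)$ are nonnegative. Constraint $(i,i')$ *binds* if its slack is zero. A CE is *interior* if all its entries and slacks are positive.

These conditions are homogeneous, so we often construct equilibria without normalizing them.

Let $x=(x^1,\dots,x^n)$ be a Nash equilibrium with supports $I_p$, and fix $r_p\in I_p$. Write $x_i$ for the probability of action $i$ and $u_i$ for its expected payoff. For a direction $z=(z^1,\dots,z^n)$, let $\dot x(z)$ be the derivative of $\bigotimes_p(x^p+tz^p)$ at $t=0$. Let $\dot u_i(z)$ be the corresponding derivative of the multilinear payoff of action $i$.

**Definition 2.** The equilibrium $x$ is *regular* if $u_i<u_{r_p}$ for all $p$ and $i\in\mathcal A_p\setminus I_p$, and the map
$$J:z\mapsto\big(\dot u_i(z)-\dot u_{r_p}(z)\big)_{p,\ i\in I_p\setminus\{r_p\}}$$
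is bijective on the space of $z$ for which each $z^p$ is supported on $I_p$ and sums to zero.

**Assumption 1.** No player $p$ has distinct actions with $G_p[i]=G_p[i']$, and $G$ has at least one regular Nash equilibrium.

Strict pure equilibria are regular. By Harsanyi's theorem [7], outside a closed null set of games every Nash equilibrium is regular. Assumption 1 therefore holds on an open set of full measure. We impose it only where stated.

### 2.2 Observation model

For each $k\in[l]$, the observer sees a CE $e^k$ of an unknown game $G^k$, and the payoffs $v_p^k=\langle e^k,G_p^k\rangle$. The observer knows a bound $\delta$ on one of
$$d_\infty=\max_{p,k}\|G_p^k-G_p\|_\infty,\qquad d_2=\sum_{p,k}\|G_p^k-G_p\|_2^2 .$$

### 2.3 Consistent games

**Definition 3** ([16])**.** The consistent set $S_d(\delta)$ contains $\hat G$ if there are games $\hat G^1,\dots,\hat G^l$, at $d$-distance at most $\delta$ from $\hat G$, such that each $e^k$ is a CE of $\hat G^k$ with payoffs $v^k$.

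**Definition 4.** Correlated equilibria $e^1,\dots,e^l$ of $G$ *identify* $G$ if $S_d(0)=\{G\}$ when all $G^k=G$. The least such $l$, possibly infinite, is denoted $l^*(G)$.

Zero perturbations are always admissible, and $S_d(0)\subseteq S_d(\delta)$. Hence no method can guarantee an error that vanishes with $\delta$ from fewer than $l^*(G)$ observations.

## 3 A sharp recovery bound

### 3.1 Bounding the size of the consistent set

Let $T_p^k$ be the cone of all $H\in X$ such that
$$\langle e^k,H\rangle=0,\qquad s_{ii'}(H,e^k)\ge0\ \text{ for each constraint $(i,i')$ of $p$ that binds at $e^k$ in $G^k$.}$$
For $q\in\{2,\infty\}$, define
$$\kappa_q=\max_p\ \sup\Big\{\|H\|_q:\ \big\|\big(\operatorname{dist}_q(H,T_p^k)\big)_{k\in[l]}\big\|_q\le1\Big\}.$$
The constrained expression is continuous and positively homogeneous in $H$. By compactness of the unit sphere, $\kappa_q$ is finite, and then attained, exactly when
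$$\bigcap_k T_p^k=\{0\}\quad\text{for every }p.\tag{1}$$

**Theorem 1.** Write $\delta_\infty=\delta$ and $\delta_2=\sqrt\delta$.

(a) If (1) holds and $d_q\le\delta$, every $\hat G\in S_{d_q}(\delta)$ satisfies $\|\hat G-G\|_q\le2\kappa_q\delta_q$.

(b) If $N$ of the observations form the rows of an invertible matrix $E$, then $\kappa_q\le\|E^{-1}\|_q$.

(c) Suppose all $G^k=G$. The observations identify $G$ if and only if (1) holds. In that case, for all small $\delta$, some $\hat G\in S_{d_q}(\delta)$ has $\|\hat G-G\|_q=\kappa_q\delta_q$.

*Proof.* (a) We have $\hat G_p^k-G_p^k\in T_p^k$. Therefore
$$\operatorname{dist}_q(\hat G_p-G_p,T_p^k)\le\|\hat G_p-\hat G_p^k\|_q+\|G_p-G_p^k\|_q .$$
Take the $q$-norm over $(p,k)$ and apply the definition of $\kappa_q$.

(b) Since $\|e^k\|_2\le\|e^k\|_1=1$, we have $|\langle e^k,H\rangle|\le\operatorname{dist}_q(H,T_p^k)$. So every $H$ in the supremum has $\|EH\|_q\le1$.

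(c) If $H^k\in T_p^k$ and $t>0$ is small, replacing $G_p$ by $G_p+tH^k$ leaves $e^k$ a CE with the same payoffs. If (1) fails, take all $H^k$ equal to one nonzero vector. This gives a second game in $S_d(0)$. If (1) holds, identification follows from (a). For the last statement, let $p,H$ attain $\kappa_q$, let $H^k$ be a nearest point to $H$ in $T_p^k$, and take $t=\delta_q$ and $\hat G_p=G_p+tH$. ∎

**Remark 1.** Parts (a) and (b) contain Lemma 3 of [16], as well as Lemma 2 in the corrected form $2\|E^{-1}\|_2\sqrt\delta$. The printed bound $\sqrt{2\|E^{-1}\|_2\delta}$ can fail. Take $N$ independent interior CEs so close together that $K=\|E^{-1}\|_2>2N$, and a unit vector $H$ with $\|EH\|_2=1/K$. For small $t$, set $G_1^k=G_1+t\langle e^k,H\rangle e^k/\|e^k\|_2^2$. Then $d_2\le\delta:=Nt^2/K^2$, and $G_1+tH$ explains the data with no perturbation. Its error is $t>\sqrt{2K\delta}$.

### 3.2 Which games can be recovered?

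**Lemma 1.** For any game, $l^*(G)<\infty$ if and only if the CEs of $G$ span $X$.

*Proof.* If they span $X$, apply Theorem 1. Otherwise, some nonzero functional among the entries $e(a)$ and the slacks $s_{ii'}(e)$ vanishes on all CEs. Indeed, if each were positive at some CE, the average of those CEs would lie in the interior of the cone of CEs.

If $e(a)$ always vanishes, lower $G_1(a)$. If a nonzero $s_{ii'}$ always vanishes, replace $G_p[i]$ by $G_p[i']$. Either operation changes the game. At every CE, it preserves the payoff from obeying each recommendation and creates no profitable deviation. Hence no set of observations identifies $G$. ∎

In particular, a game with $l^*(G)<\infty$ and no duplicate actions has an interior CE. Also, if $\|E^{-1}\|$ stays bounded as $\delta\to0$, then the rows of a limit of $E$ are independent CEs of $G$. The games with $l^*(G)<\infty$ are thus exactly those for which the bound of [16] can hold with a bounded constant.

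## 4 Recovery with partial payoff information: how many observations are needed?

**Theorem 2.** Let $G$ be a two-player game that satisfies Assumption 1 and has $l^*(G)<\infty$. There are $l=m_1+m_2$ correlated equilibria $\bar e^1,\dots,\bar e^l$ of $G$, and constants $C,\eta,\delta_0>0$ depending only on $G$, with the following properties.

(a) The equilibria $\bar e^1,\dots,\bar e^l$ identify $G$.

(b) Suppose $d_\infty\le\delta$ and each $e^k$ is a CE of $G^k$ with $\|e^k-\bar e^k\|_1\le\eta$. Suppose that the constraints binding at $\bar e^k$ in $G$ have slack at most $\sigma\ge0$ at $e^k$ in $G^k$. Then
$$\|\hat G-G\|_\infty\le C(\delta+\sigma)\qquad\text{for all }\hat G\in S_{d_\infty}(\delta).$$

(c) For any perturbations with $d_\infty\le\delta_0$, each $G^k$ has equilibria as in (b) with $\sigma=0$. They include a relatively open subset of a face of its CE polytope.

Since $d_\infty\le\sqrt{d_2}$, the same holds for $d_2$ with $\sqrt\delta$ in place of $\delta$.

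### 4.1 Equilibria whose binding constraints form spanning trees

Changing a row of a CE to make a constraint of player 1 bind also changes the incentives of player 2. The next lemma, valid for any number of players, uses a regular Nash equilibrium to control all players at once.

**Lemma 2.** Suppose $G$ has an interior CE and a regular Nash equilibrium. Then there are a CE $f$ with positive entries and, on each $\mathcal A_p$, a spanning tree with root $r_p$ and parent map $\tau$, such that:

1. the constraints binding at $f$ are exactly the *tree constraints* $(i,\tau(i))$, for $i$ not a root;
2. the functionals $e\mapsto s_{i\tau(i)}(e)$, taken over all players, are linearly independent.

*Proof.* Let $e$ be an interior CE and $x$ a regular Nash equilibrium. We take
$$f=e+\dot x(z)+M\textstyle\bigotimes_p x^p$$
for suitable $z$ and $M$. Differentiating the identity $s_{ii'}(\bigotimes_p x^p)=x_i(u_i-u_{i'})$ gives
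$$s_{ii'}(f)=s_{ii'}(e)+(z_i+Mx_i)(u_i-u_{i'})+x_i\big(\dot u_i(z)-\dot u_{i'}(z)\big).\tag{2}$$

*Breaking ties.* For distinct $i,i',i''\in\mathcal A_p$ and $\lambda>0$, let
$$g=(G_p[i]-G_p[i''])-\lambda(G_p[i]-G_p[i']).$$
This vector is nonzero, because
$$\begin{aligned}\langle e[i''],g\rangle&=-(1-\lambda)s_{i''i}(e)-\lambda s_{i''i'}(e)<0&&\text{if }\lambda\le1,\\ \langle e[i'],g\rangle&=(\lambda-1)s_{i'i}(e)+s_{i'i''}(e)>0&&\text{if }\lambda\ge1.\end{aligned}\tag{3}$$
So for fixed $i$, the ratios $s_{ii'}(e)/(u_{i'}-u_i)$ with $u_{i'}>u_i$ are distinct linear functions of $e$.

Next, give each arc $(i,i')$ within $I_p$ the positive length $s_{ii'}(e)/x_i$. Two different simple paths from $i$ to $r_p$ leave some vertex by different arcs. Their lengths depend differently on that vertex's slice, so they too are distinct linear functions of $e$. After moving $e$ slightly to avoid finitely many hyperplanes, there are no ties of either kind.

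*Actions outside the support.* For $i\in\mathcal A_p\setminus I_p$, set
$$z_i=\min_{i':\,u_{i'}>u_i}\frac{s_{ii'}(e)}{u_{i'}-u_i}>0,$$
and let $\tau(i)$ be the minimizer. The index set contains $r_p$ by regularity. Since $x_i=0$, equation (2) shows that $(i,\tau(i))$ binds and every other constraint $(i,i')$ has positive slack.

*Actions in the support.* For $i\in I_p$, let $t_i$ be the distance from $i$ to $r_p$. For $i\ne r_p$, let $\tau(i)$ be the next vertex on the shortest path. Since $J$ is onto, we can choose the remaining coordinates of $z$ so that
$$\dot u_i(z)-\dot u_{r_p}(z)=-t_i\qquad\text{for all $p$ and }i\in I_p.$$
For $i,i'\in I_p$, equation (2) becomes
$$s_{ii'}(f)=x_i\big(s_{ii'}(e)/x_i+t_{i'}-t_i\big).\tag{4}$$
This is nonnegative, and it is zero exactly when $i\ne r_p$ and $i'=\tau(i)$.

*Choosing $M$.* For large $M$, the slacks with $i\in I_p$ and $i'\notin I_p$ are positive, as are the entries of $f$ on $\prod_p I_p$. At every other profile $\dot x(z)$ is nonnegative, so $f\ge e>0$ there.

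Following $\tau$ strictly increases $u$ until $I_p$ is reached, and strictly decreases $t$ afterwards. Thus $\tau$ defines a spanning tree, which proves the first statement.

*Independence.* For any direction $z'$, the value $s_{i\tau(i)}(\dot x(z'))$ equals $z'_i(u_i-u_{\tau(i)})$ if $i\notin I_p$. It equals $x_i(\dot u_i(z')-\dot u_{\tau(i)}(z'))$ if $i\in I_p\setminus\{r_p\}$. The first group of values can be prescribed arbitrarily through the coordinates of $z'$ outside the supports. The second group can then be prescribed through $J$. Hence the functionals are independent. ∎

### 4.2 Constructing the observations

The construction follows the identity $m_1m_2=(m_1-1)(m_2-1)+(m_1+m_2-1)$. For each player, one payoff equation turns $(m_1-1)(m_2-1)$ binding inequalities into equations. The other $m_1+m_2-1$ payoff equations determine what remains.

*Proof of Theorem 2.* **(a)** Apply Lemma 2. For each non-root action $i$ of $p$, let $D_i=G_p[i]-G_p[\tau(i)]\ne0$, and define $\nu_i(e)\in X$ by $\langle\nu_i(e),H\rangle=s_{i\tau(i)}(H,e)$. With $i$ ranging over these actions, put
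$$L_p=\{e: e[i]\perp D_i\ \ \forall i\},\qquad V_p=\{H: H[i]-H[\tau(i)]\in\mathbb R D_i\ \ \forall i\}.$$
Then $\operatorname{codim}L_p=m_p-1$ and $\dim V_p=m_1+m_2-1$.

Let $U_p$ be the set of $e\in L_p$ whose entries are positive and whose slacks, apart from the tree constraints of $p$, are positive. It is open in $L_p$. By the independence in Lemma 2, $U_p$ contains points near $f$, and $L_1+L_2=X$.

We seek a list $F_1$ of $m_2-1$ vectors in $L_1$, a list $F_2$ of $m_1-1$ vectors in $L_2$, and vectors $w^p\in V_p^\perp$, such that for $p=1,2$:

- **(i)** $F_p\subset U_p$, and for each non-root action $i$ of $p$, the slices $e[i]$ with $e\in F_p$ form a basis of $D_i^\perp$.
- **(ii)** $w^p$ is a combination, with all coefficients positive, of the vectors $\nu_i(e)$ for these $i$ and $e\in F_p$.
- **(iii)** No nonzero $H\in V_p$ is orthogonal to all of $F_1$, $F_2$, and $w^{3-p}$.

The slices of a vector in $L_p$ can be chosen independently, so (i) holds on a nonempty open set. Under (i), the vectors orthogonal to all the $\nu_i(e)$ are exactly those of $V_p$. There are $(m_1-1)(m_2-1)=\dim V_p^\perp$ of the $\nu_i(e)$, so they form a basis of $V_p^\perp$. Hence (i) and (ii) hold on a nonempty open subset of the vector space
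$$L_1^{m_2-1}\times L_2^{m_1-1}\times V_1^\perp\times V_2^\perp .$$
For each $p$, condition (iii) says that a determinant, which is a polynomial on this space, is nonzero. It therefore suffices to satisfy (iii) at one point of the space, separately for each $p$. By symmetry, take $p=1$.

First, $V_1\not\subseteq V_2$. To see this, take $H(i,j)=h(j)$ with $h$ nonconstant, so that $H\in V_1$. If $H\in V_2$, then some $D_j$ of player 2 is a nonzero constant vector. This is impossible, since $D_j$ is orthogonal to the positive vector $f[j]$.

We can therefore pick $w^2\in V_2^\perp$ not orthogonal to $V_1$. The space $W=V_1\cap(w^2)^\perp$ has dimension $m_1+m_2-2$. Let $P_p\subseteq W^*$ consist of the restrictions of the functionals $\langle e,\cdot\rangle$ with $e\in L_p$. Then
$$P_1+P_2=W^*,\qquad \dim P_1\ge m_2-1,\qquad \dim P_2\ge m_1-1 .$$
Extend a basis of $P_1\cap P_2$ to bases of $P_1$ and $P_2$. Their union is a basis of $W^*$, with at most $m_2-1$ vectors outside $P_2$ and at most $m_1-1$ outside $P_1$. It can thus be divided into $m_2-1$ vectors of $P_1$ and $m_1-1$ vectors of $P_2$. Their preimages in $L_1$ and $L_2$ satisfy (iii).

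Now fix data satisfying (i)–(iii). Let $e^0$ be the sum of one vector from $F_1$ and one from $F_2$. It is an interior CE. For small $\varepsilon>0$, our $m_1+m_2$ observations are the normalizations of
$$F_1,\qquad F_2,\qquad e^0+\varepsilon w^1,\qquad e^0+\varepsilon w^2 .$$
Let $H\in\bigcap_kT_p^k$. Then $H$ is orthogonal to $F_1$ and $F_2$, hence to $e^0$, and hence to $w^1$ and $w^2$. The numbers $\langle\nu_i(e),H\rangle$ in (ii) are nonnegative, and a positive combination of them is zero. So they all vanish, and $H\in V_p$. By (iii), $H=0$. This proves (1).

**(b)** Let $\Phi_p(H)$ be the maximum of the numbers $|\langle\bar e^k,H\rangle|$ and $-s_{ii'}(H,\bar e^k)$, over all $k$ and all constraints of $p$ binding at $\bar e^k$. By (1) and compactness, there is $c>0$ with $\Phi_p(H)\ge c\|H\|_\infty$ for all $p$ and $H$.

Take $\eta=c/4$. Replacing each $\bar e^k$ by $e^k$, with the same index sets, changes $\Phi_p(H)$ by at most $2\eta\|H\|_\infty$. For every $k$, the vector $H=\hat G_p-G_p$ is within $2\delta$ of $\hat G_p^k-G_p^k$. Thus $|\langle e^k,H\rangle|\le2\delta$, and $-s_{ii'}(H,e^k)\le4\delta+\sigma$ for the constraints in question. It follows that $\|H\|_\infty\le2(4\delta+\sigma)/c$.

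**(c)** Each $\bar e^k$ has positive entries, and its binding constraints are linearly independent. The common kernel of these constraints therefore varies continuously with the game near $G$. Project $\bar e^k$ orthogonally onto the kernel for $G^k$ and normalize. For small $\delta_0$, the result is within $\eta/2$ of $\bar e^k$, and its entries and remaining slacks are positive. It satisfies the conditions of (b) with $\sigma=0$, as do all nearby distributions in the same kernel. ∎

### 4.3 Can fewer observations suffice?

**Theorem 3.**

(a) Every game satisfying Assumption 1 has $l^*(G)\ge N/\min_pm_p+1$. For two players, this is $\max(m_1,m_2)+1$.

(b) For all $m_1,m_2\ge3$, there is a nonempty open set of games with $l^*(G)=m_1+m_2$.

(c) For all $m_1\ge5$ and $m_2\ge m_1+2$, some game with an interior CE has $l^*(G)\ge(m_1-4)(m_2-m_1)$.

Part (c) shows that regularity cannot be dropped from Theorem 2. All three parts use the following claim.

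**Claim 1.** Let $W\subseteq X$ be a subspace such that $s_{ii'}(H,e)=0$ for every $H\in W$, every CE $e$, and every constraint $(i,i')$ of player $p$ binding at $e$. Then $l^*(G)\ge\dim W$. If, in addition, some $H^0\notin W$ has $s_{ii'}(H^0,e)\ge0$ in all these cases, then $l^*(G)\ge\dim W+1$.

*Proof.* With fewer observations, some nonzero vector in $W$, respectively $W+\mathbb RH^0$, is orthogonal to all of them. Choose its sign so that the coefficient of $H^0$ is nonnegative. This vector violates (1). ∎

*Proof of Theorem 3.* For (a), let $W$ be spanned by $G_p$ and the vectors whose slices for player $p$ are all equal. Its dimension is $N/m_p+1$. For (b) and (c), see Appendices A and B. ∎

For square games, the bound in (a) is also attained on an open set, using only Nash equilibria.

**Example 1.** If $e^k=x^k\otimes y^k$ is a Nash equilibrium, the constraints within the support of $x^k$ bind in both directions. So every $H\in T_1^k$ has $\langle H[i],y^k\rangle=0$ for all $i$ in that support.

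Consider the $m\times m$ game in which both players receive $1$ on the diagonal and $0$ elsewhere. Observe the uniform equilibria on $[m]$ and on each $[m]\setminus\{k\}$. Every action is played against $m$ linearly independent strategies, so (1) holds. These equilibria are regular, and by the implicit function theorem they persist with the same supports in nearby games. Hence $l^*=m+1$ near this game.

## 5 Extensions

### 5.1 A polynomial bound on the error constant

The constant in Theorem 2 comes from compactness. With about three times as many observations, it can be controlled quantitatively.

**Theorem 4.** Let $G$ be a two-player game with payoffs in $[0,1]$, let $m=m_1+m_2$, and let $\gamma>0$. Suppose that:

- some CE has all entries and slacks at least $\gamma$;
- some regular Nash equilibrium has $x_i\ge\gamma$ on its support, $u_{r_p}-u_i\ge\gamma$ off its support, and $\|J^{-1}\|_\infty\le1/\gamma$.

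Then there are $3m+3$ CEs of $G$ with $\kappa_\infty\le(m/\gamma)^{c}$, where $c$ is an absolute constant.

*Proof.* See Appendix C. ∎

### 5.2 Games with many players

**Theorem 5.** If an $n$-player game satisfies Assumption 1 and has $l^*(G)<\infty$, then
$$\frac N{\min_pm_p}+1\ \le\ l^*(G)\ \le\ \frac N{\min_pm_p}+\sum_pm_p .$$
The observations giving the upper bound satisfy parts (b) and (c) of Theorem 2.

*Proof.* See Appendix D. ∎

## A Proof of the matching lower bound

Write $G=(A,B)$, and consider three properties.

- **(P1)** There is an interior CE.
- **(P2)** Against every mixed strategy, the best responses of player 1 lie in a set of the form $\{i,i+1\}$.
- **(P3)** Constraint $(2,1)$ of player 1 has positive slack at every CE.

Each property is open. For (P2) and (P3), this holds because witnesses of failure lie in a compact simplex and pass to limits.

**The properties force $m_1+m_2$ observations.** Let
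$$W=\{H:H[i+1]-H[i]\in\mathbb R(A[i+1]-A[i])\text{ for all rows }i<m_1\},$$
and let $H^0$ have ones in its first row and zeros elsewhere. By (P1), each $A[i+1]-A[i]$ has entries of both signs. So $\dim W=m_1+m_2-1$ and $H^0\notin W$.

Suppose constraint $(i,i')$ of player 1 binds at a CE $e$. Either $e[i]=0$, or (P2) and (P3) give $|i-i'|=1$ and $i'\ne1$. In both cases the conditions of Claim 1 hold, so $l^*(G)\ge m_1+m_2$. Theorem 2 gives equality wherever Assumption 1 holds, which includes an open dense set. It remains to find one game of each size with (P1)–(P3).

**The $3\times3$ case.** Take
$$A=\begin{pmatrix}1&-1&-2\\0&0&0\\-2&-1&2\end{pmatrix},\quad B=\begin{pmatrix}0&0&1\\-4&0&-1\\2&0&0\end{pmatrix},\quad e=\begin{pmatrix}9&0&4\\0&7&3\\5&0&6\end{pmatrix}.$$
Then
$$eA^{\mathsf T}=\begin{pmatrix}1&0&-10\\-13&0&-1\\-7&0&2\end{pmatrix},\qquad e^{\mathsf T}B=\begin{pmatrix}10&0&9\\-28&0&-7\\0&0&1\end{pmatrix}.$$
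Every row has its strict maximum on the diagonal, so all slacks are positive. Adding a small constant to the entries of $e$ gives (P1).

Since $3A[1]+2A[3]=(-1,-5,-2)$ and $A[2]=0$, rows 1 and 3 are never both best responses. This gives (P2).

For (P3), let $e$ now be any CE. Constraints $(3,1)$ of player 2, $(3,2)$ of player 1, $(1,3)$ of player 2, and $(1,2)$ of player 1 read
$$e_{13}+3e_{23}\ge2e_{33},\quad 2e_{33}\ge2e_{31}+e_{32},\quad 2e_{31}\ge e_{11}+3e_{21},\quad e_{11}\ge e_{12}+2e_{13}.$$
Their sum is $3e_{23}\ge e_{13}+e_{32}+3e_{21}+e_{12}$. Hence
$$s_{21}(A,e)=-e_{21}+e_{22}+2e_{23}\ge e_{22}+e_{23}.$$
If this slack were zero, then $e_{22}=e_{23}=0$, and the summed inequality would give $e_{13}=e_{32}=e_{21}=e_{12}=0$. The first three inequalities would then give $e_{33}=e_{31}=e_{11}=0$, which is impossible.

**Adding a row.** Suppose a game with $m\ge3$ rows has (P1)–(P3), and let $e$ be an interior CE. Put
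$$\rho=\frac{\langle e[m],A[m]-A[m-1]\rangle}{\|e[m]\|_1}>0,\qquad g=A[m]-A[m-1]-\rho\mathbf 1 .$$
Then $g\perp e[m]$, and $g\ne0$ because $\langle e[m-1],g\rangle<0$. Add a row $A[m+1]=A[m]+\varepsilon g$, and duplicate the last row of $B$.

For (P1), replace row $m$ of $e$ by the two rows $e[m]/2-\alpha g$ and $e[m]/2+\alpha g$. The slacks of player 2 are unchanged, and the two slacks between $m$ and $m+1$ equal $\varepsilon\alpha\|g\|_2^2$. All entries and all other slacks are positive for small $\alpha,\varepsilon>0$.

For (P2), we first note that in the old game, $m$ is the unique best response to any $y$ against which it strictly beats $m-1$. Otherwise, move along the segment from the normalized $e[m]$ to $y$. The first tie would be between $m$ and an action other than $m-1$, contradicting (P2). Now, if $\langle y,g\rangle\ge0$, then $m$ strictly beats $m-1$, so the new best responses lie in $\{m,m+1\}$. If $\langle y,g\rangle<0$, the best responses are the old ones.

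For (P3), consider $\varepsilon=0$. Merging the last two rows of any CE gives a CE of the old game with the same $s_{21}$. So (P3) holds at $\varepsilon=0$, and by openness for small $\varepsilon$.

**Adding a column.** Choose $g\ne0$ orthogonal to the last column of $e$. Duplicate the last columns of $A$ and $B$, and add $\varepsilon g$ to the new column of $B$. The splitting and merging arguments above give (P1) and (P3). Duplicating a column of $A$ preserves (P2). Induction completes the proof of Theorem 3(b). ∎

## B Proof of the quadratic lower bound without regularity

Let $m=m_1$. Call $m$ of the columns *outside* columns. Divide the other $m_2-m$ columns, called *active*, into nonempty groups $\mathcal J^+$ and $\mathcal J^-$. Fix $\frac13=\pi_1<\dots<\pi_m=\frac23$, and put $q^+=\pi$ and $q^-=\mathbf 1-\pi$. Let $\Sigma$ be the segment joining their normalizations in the probability simplex. The game depends on a small parameter $\eta>0$.

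**Payoffs of player 1.** Set $\theta_1=\pi_1+\eta$, $\theta_{m-1}=\pi_m-\eta$, and $\theta_i=(\pi_i+\pi_{i+1})/2$ for $1<i<m-1$. Let $A[1]=0$, and let $A[i+1]-A[i]$ equal $1-\theta_i$ on $\mathcal J^+$, $-\theta_i$ on $\mathcal J^-$, and $0$ on outside columns.

Suppose a belief has positive active mass, of which a fraction $\phi$ lies on $\mathcal J^+$. Then row $i$ is a best response exactly when $\theta_{i-1}\le\phi\le\theta_i$, where $\theta_0=0$ and $\theta_m=1$.

**Payoffs of player 2.** Choose an $(m-1)$-simplex of positive probability vectors that lies within $\eta$ of $\Sigma$ and contains $\Sigma$ in its relative interior. For example, take a thin simplex having a slight extension of $\Sigma$ as an edge, and translate it slightly. Write the cone it generates as $Q=\{y:\langle w_o,y\rangle\ge0\ \forall o\}$, with one facet for each outside column $o$.

Write $q^\pm=\sum_{j\in\mathcal J^\pm}y^j$, with the $y^j$ in the interior of $Q$ and pairwise non-proportional. For each $o$, choose a positive vector $y^o$ with $\langle w_o,y^o\rangle<0<\langle w_{o'},y^o\rangle$ for all $o'\ne o$.

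Let column $o$ of $B$ be $-w_o$. Let active column $j$ be $\varepsilon y^j/\|y^j\|_2$, as in the spherical scoring rule. For small $\varepsilon$, depending on $\eta$, two facts hold.

- The matrix with columns $y^j$ and $y^o$ is an interior CE. Each active column is a strict best response to its vector by Cauchy–Schwarz, each outside column is one by the choice of $y^o$, and row $i$ has $\phi=\pi_i$.
- An active column is a best response only to beliefs $y$ within $2\eta$ of $\Sigma$, since these beliefs must satisfy $\langle w_o,y\rangle\ge-\varepsilon$ for all $o$.

**Binding constraints.** Consider a CE with positive active mass, scaled so that this mass is $m$. Let $c^\pm$ be the sum of its columns in $\mathcal J^\pm$. We claim that $c^\pm\to q^\pm$ as $\eta\to0$, uniformly over such CEs.

At any limit point, both $c^\pm$ lie in the cone generated by $q^+$ and $q^-$. A vector $c=\alpha q^++\beta q^-$ in this cone has $2c_1-c_m=\beta\ge0$ and $2c_m-c_1=\alpha\ge0$. Together with the limits of constraints $(1,2)$ and $(m,m-1)$, this gives
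$$c_m^+\le2c_1^+\le c_1^-\le2c_m^-\le c_m^+ .$$
Equality holds throughout. Thus $c^\pm=\alpha q^\pm$ for a common $\alpha$, and the scaling gives $\alpha=1$.

For small $\eta$, therefore, only constraints $(1,2)$ and $(m,m-1)$ of player 1 can bind at a CE with positive active mass. Let $W$ consist of the matrices supported on rows $3,\dots,m-2$ and the active columns. Both of these slacks vanish on $W$. At a CE with no active mass, all slacks of player 1 vanish on $W$. Claim 1 gives $l^*(G)\ge(m-4)(m_2-m)$. ∎

## C Proof of the polynomial bound

Call a positive number *moderate* if it lies between $(m/\gamma)^{-O(1)}$ and $(m/\gamma)^{O(1)}$. Call a number or vector *bounded* if its norm is at most $(m/\gamma)^{O(1)}$. All implied constants are absolute. Let $e^*$ be the CE in the hypothesis.

**A quantitative form of Lemma 2.** Obtain $e$ by adding independent uniform noise on $[-h,h]$ to the entries of $e^*$, where $h=\gamma/(2m)$. All entries and slacks of $e$ lie in $[\gamma/2,2]$.

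An affine function of $e[i]$ that has a coefficient of magnitude at least $\gamma$ falls in $[-\xi,\xi]$ with probability at most $\xi/(\gamma h)$. We apply this to two families of functions, indexed by distinct $i,i',i''\in\mathcal A_p$.

- For $i\notin I_p$ and $u_{i'},u_{i''}>u_i$, take $s_{ii''}(e)-\lambda s_{ii'}(e)$ with $\lambda=(u_{i''}-u_i)/(u_{i'}-u_i)$. Equation (3), applied to $e^*$, supplies a coefficient of magnitude at least $\gamma$.
- For $i,i',i''\in I_p$ with $i\ne r_p$, take the difference in length between the shortest simple paths from $i$ to $r_p$ with first steps to $i'$ and to $i''$. Given the other slices, this is affine in $e[i]$. Its coefficient vector is $(G_p[i'']-G_p[i'])/x_i$, whose sup norm is at least $\gamma$.

There are at most $m^3$ such functions. With $\xi=\gamma h/(2m^3)$, we can fix $e$ so that all of them exceed $\xi$ in absolute value.

Run the proof of Lemma 2 with this $e$. For $i\notin I_p$, every non-tree slack of $f$ is at least $\min(\xi,\gamma/2)$. For a non-tree constraint $(i,i')$ within $I_p$, use (4). If the shortest path from $i'$ avoids $i$, the slack is at least $\gamma\xi$. Otherwise $t_{i'}\ge t_i$, and the slack is at least $\gamma/2$.

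Each $t_i$, and each $z_i$ outside the supports, is at most $2/\gamma$. The bound on $J^{-1}$ then makes $z$ bounded. A moderate $M$ therefore makes all entries and non-tree slacks of $f$ moderate.

Outside the supports, $u_{\tau(i)}-u_i=s_{i\tau(i)}(e)/z_i\ge\gamma^2/4$. So the independence argument in Lemma 2 yields a bounded vector whose tree slacks are $0$ for player $p$ and $1$ for the other player. Adding a small moderate multiple of it to $f$ gives $f^p\in U_p$, whose entries and nonzero slacks are all moderate.

**The observations.** Observe $e^*$. For each $p$, with $\varepsilon$ small and moderate, also observe the following CEs.

1. $f^p$, and $f^p+\varepsilon g^j$ for each $j\in[m_{3-p}]$. Here $g^j[r_p]=0$, and for non-root $i$, $g^j[i]$ is the orthogonal projection of the $j$th unit vector onto $D_i^\perp$. These vectors lie in $U_p$.
2. $e^*+\varepsilon w^p$, where $w^p$ is the sum of $\nu_i(e)$ over the non-root actions $i$ of $p$ and the vectors $e$ in item 1.
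3. $e^*+\varepsilon b$ for $m-1$ vectors $b$, chosen so that the values $\langle b,H\rangle$ are the entries of $H[r_p]$ and the numbers $\langle H[i]-H[\tau(i)],D_i\rangle/\|D_i\|_2$.

In total there are $3m+3$ observations, each of moderate mass.

Suppose $\operatorname{dist}_\infty(H,T_p^k)\le1$ for all $k$. Then $|\langle e,H\rangle|\le\|e\|_1$ for every observation $e$, so $\langle w^p,H\rangle$ and all the $\langle b,H\rangle$ are bounded. Each term $\langle\nu_i(e),H\rangle$ of $\langle w^p,H\rangle$ is at least $-2\|e\|_1$. Since their sum is bounded, each term is bounded.

Subtracting the term for $f^p$ from the term for $f^p+\varepsilon g^j$ bounds the $j$th coordinate of the projection of $H[i]-H[\tau(i)]$ onto $D_i^\perp$. Item 3 bounds the component along $D_i$, and also bounds $H[r_p]$. Summing along the tree shows that $H$ is bounded. ∎

## D Proof of the bound for many players

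The lower bound is Theorem 3(a). For the upper bound, apply Lemma 2, and put $K=N/\min_pm_p$ and $R=\sum_p(m_p-1)$. Let $L$ be the common kernel of all tree constraints. It has codimension $R$. At each of its points near $f$, the entries are positive, the tree constraints bind, and the other slacks are positive.

For a non-root action $i$ of $p$, let $Y_i=\{e[i]:e\in L\}$. A vector in $Y_i^\perp$, placed in slice $i$ and extended by zeros, belongs to $L^\perp$. Different slices of the same player are disjoint, so $\sum_i\dim Y_i^\perp\le R$. Consequently,
$$W_p=\{H:H[i]-H[\tau(i)]\in Y_i^\perp\text{ for all non-root }i\in\mathcal A_p\}$$
has dimension at most $K+R$.

Choose $e^1,\dots,e^K\in L$ near $f$, and interior CEs $e^{K+1},\dots,e^{K+R}$, such that:

1. for every non-root $i$, the slices $e^1[i],\dots,e^K[i]$ span $Y_i$;
2. for every $p$, no nonzero vector of $W_p$ is orthogonal to all $K+R$ vectors.

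These are finitely many maximal-rank conditions on $L^K\times X^R$, so it suffices that each can be met at some point of that space. The first can, because $\dim Y_i\le K$. For the second, the restrictions of $L$ form a subspace of codimension at most $R$ in $W_p^*$. Since $\dim W_p\le K+R$, some $K$ of them span a subspace of codimension at most $R$. The $R$ unrestricted vectors then complete a spanning set.

Finally, for each $p$ and small $\varepsilon>0$, observe $e^{K+1}+\varepsilon w^p$. Here $w^p$ is the sum of $\nu_i(e^k)$ over $k\le K$ and the non-root actions $i$ of $p$. The total number of observations is $K+R+n=K+\sum_pm_p$.

If $H\in\bigcap_kT_p^k$, then $\langle w^p,H\rangle=0$. This is a sum of nonnegative terms, so every term vanishes. Condition 1 gives $H\in W_p$, and condition 2 gives $H=0$. Hence (1) holds. Every observation has positive entries and linearly independent binding constraints, so the proofs of Theorem 2(b) and (c) apply unchanged. ∎
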